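# Self-Enforcing Performance Bounds in Strategic Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The owner of a learning agent needs two assurances: that the agent will do reasonably well whatever the others do, and that no other program would do better against the agents it actually meets. No-regret algorithms give the first and equilibria of the repeated game give the second, but the two can conflict. We determine how much of the first survives the second. We consider repeated games with known non-negative payoffs, in which mixed policies are chosen deterministically and are observed. An algorithm has *ratio* $\alpha$ if, at all times and against all opponents, it earns at least $\alpha$ times the payoff of the best fixed policy, less a constant. We show that (i) if each agent has at most $k$ actions or is affected by at most $k$ agents, there is an equilibrium of algorithms that converges in self-play and has ratio $(1-o(1))/k$, however many agents there are, (ii) this is asymptotically optimal, since no ratio above $k^{-k/(k-1)}$ can be promised, (iii) for two agents the threshold is exactly $1/4$, or exactly $1/2$ if convergence is not required, and (iv) for $n$ agents the threshold is $O(\log n/\sqrt n)$ even if convergence is not required.

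## Introduction

Agents that trade, bid or schedule on behalf of different owners will be trusted only if their performance can be guaranteed. Banerjee and Peng (2004) therefore asked for a Multiagent Learning (MAL) algorithm that converges in self-play and bounds its loss against arbitrary opponents at every time. In games with non-negative payoffs their algorithm, ReDVaLeR, earns a fraction $(1-\sigma)/(1+\sigma)$ of the best fixed policy's payoff, less a constant, where $\sigma$ is a parameter.

A guarantee for self-play is useful only if the other owners have a reason to run the prescribed algorithm. The performance bound itself gives them a reason not to. An agent that must keep up with its best fixed policy has to give way to a stubborn opponent, so stubbornness can pay. This raises the question studied here: *what is the strongest performance bound that self-interested agents can all be expected to adopt?*

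The multiplicative form of Banerjee and Peng's bound makes the question quantitative. Fraction $0$ is always compatible with equilibrium, and fraction $1$ in general is not. To our knowledge, no positive fraction independent of the payoffs was known to be possible, even for two agents.

For known games with observed policies, we find the optimal fraction exactly for two agents. Under the requirement of convergence in self-play, we find it asymptotically for larger games. We also show that it tends to zero with the number of agents even without that requirement. The next two sections give definitions and related work. We then state our goals and assumptions, present an algorithm, and analyze it together with the limits on every algorithm.

## Multiagent Reinforcement Learning

A matrix game has $n$ agents, finite action sets $A_i$, and payoff functions $R_i:\prod_jA_j\to[0,1]$. A *policy* $\pi_i$ is a distribution on $A_i$. We identify a joint policy $\pi=(\pi_i,\pi_{-i})$ with the product distribution on joint actions. We write $V_i(\pi)$ for the expected payoff of agent $i$, and $B_i(\pi)=\max_{a\in A_i}V_i(a,\pi_{-i})$ for its best response payoff. Inequalities between policies are coordinatewise.

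**Definition 1** *A game has* width at most $k$ *if, for every agent $j$, either $|A_j|\le k$ or $R_j$ is determined by the actions of at most $k$ agents.*

This includes all $k$-agent games and all games with $k$ actions per agent.

The game is played in rounds $t=1,2,\dots$. An *algorithm* for agent $i$ maps the past joint policies $\pi^1,\dots,\pi^{t-1}$ to a policy $\pi_i^t$. Given a profile of algorithms, one per agent, *self-play* is the sequence that results when everyone follows it.

**Definition 2** *An algorithm for agent $i$ has* ratio $\alpha\in[0,1]$ *if there is a constant $C$ such that, for every sequence of opponent policies, every $T$ and every $a\in A_i$,*

$$\sum_{t=1}^TV_i(\pi^t)\ \ge\ \alpha\sum_{t=1}^TV_i(a,\pi^t_{-i})-C. \tag{1}$$

**Definition 3** *A profile of algorithms is a* learning equilibrium *if, whenever one agent replaces its algorithm by any other, its total payoff in the first $T$ rounds exceeds its self-play total by at most $o(T)$. The profile has ratio $\alpha$ if all its algorithms do. It is* convergent *if $\pi^t$ converges in self-play.*

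Table 1 shows that a convergent learning equilibrium cannot always be asked to reach a Nash equilibrium (NE) of the one-shot game. The only NE is $(D,R)$, which pays the row agent $\delta>0$. If the row agent plays $S$ forever, a column algorithm with ratio $\alpha$ must play $L$ with long-run frequency at least $\alpha$. The row agent then earns at least $\alpha/2$, which exceeds $\delta$ when $\delta$ is small.

Table 1: A game in which stubbornness pays. Each cell lists the row payoff first.

| Actions | $L$ | $R$ |
|---|---|---|
| $S$ | $(1/2,\,1)$ | $(0,\,0)$ |
| $D$ | $(1,\,0)$ | $(\delta,\,1)$ |

## Related Work

One line of MAL research combines convergence in self-play with guarantees against other opponents. It includes WoLF (Bowling & Veloso 2002), AWESOME (Conitzer & Sandholm 2003), GIGA-WoLF (Bowling 2004), and ReDVaLeR and its successor (Banerjee & Peng 2004; 2006). Multiplicative regret bounds were also studied by Foster *et al.* (2016). This line does not require the algorithms to be best responses to each other. A second line does, through the folk theorem (Aumann & Shapley 1994; Littman & Stone 2005) or through learning equilibrium (Brafman & Tennenholtz 2004), a term we borrow for the case of a known game. Its punishments need not satisfy (1).

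The conflict at ratio $1$ is known. Deng, Schneider, and Sivan (2019) show that, under mild conditions, an opponent can obtain its Stackelberg value against a no-regret learner. Brown, Schneider, and Vodrahalli (2023) show that pairs of no-swap-regret algorithms often fail to be in equilibrium. Arunachaleswaran, Collina, and Schneider (2024) characterize the outcomes that one learner can leave available to an opponent. Collina *et al.* (2026) study how independent learners can limit the payoff of an adaptive optimizer. Our question is how far the bound must be relaxed for an equilibrium to exist in every game.

Our algorithm is assembled from known devices. Following a schedule and reverting to regret minimization after a departure appears in Monnot and Piliouras (2017). Meeting several constraints through one weighted constraint per round is Blackwell's (1956) method. The product weights are those of Cesa-Bianchi, Mansour, and Stoltz (2007), and the integral over learning rates follows Koolen and van Erven (2015). The main contributions are the existence argument in Lemma 1 and the bounds in Theorems 2–5.

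## Performance Bounded Learning Equilibria

We seek a profile of algorithms that

- satisfies (1) with $\alpha$ as large as possible,
- converges in self-play, and
- is a learning equilibrium.

Our assumptions are as follows.

1. Payoffs are non-negative and bounded. Rescaling an agent's payoffs does not affect the ratio, but adding a constant can.
2. Agents observe each other's past policies, as in Banerjee and Peng (2004). Policies may be mixed, but they are deterministic functions of the history. There is no secret correlating device.
3. The algorithms may be designed with knowledge of the whole game, much as ReDVaLeR is supplied with an equilibrium. We make no claim about the cost of computing them.

All our impossibility proofs remain valid if $C$ in (1) is replaced by $o(T)$.

## The CoDe Algorithm

Fix a target ratio $\gamma\in(0,1]$. The *shortfall* of agent $j$ relative to action $a$ is

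$$G_{j,a}(\pi)=\gamma V_j(a,\pi_{-j})-V_j(\pi).$$

A deviator $i$ can profit directly, or it can create shortfalls that the others must later make up. For weights $w=(w_{j,a})_{j\ne i,\,a\in A_j}\ge0$, put

$$H_i^w(\pi)=V_i(\pi)+\sum_{j\ne i}\sum_aw_{j,a}G_{j,a}(\pi),\qquad \ell_i(w)=\min_{\pi_{-i}}\max_{\pi_i}H_i^w(\pi). \tag{2}$$

The *threat level* of agent $i$ is $L_i=\sup_w\ell_i(w)$. Taking $w=0$ shows that $L_i\ge0$. If each $j\neq i$ plays in proportion to $w_{j,\cdot}$, the double sum in (2) is non-positive, so $L_i\le1$.

**Definition 4** *A distribution $\mu$ on joint actions is* $\gamma$-sustainable *if,* *for all $i$ and $a\in A_i$,*

$$\mathbb E_\mu R_i\ge L_i\qquad\text{and}\qquad\mathbb E_\mu R_i\ge\gamma\,\mathbb E_\mu R_i(a,\cdot).$$

For a joint policy $x$ this means $V_i(x)\ge\max\{L_i,\gamma B_i(x)\}$.

The algorithm CoDe (*Concede and Deter*) takes a $\gamma$-sustainable $\mu$ and a parameter $0<\sigma\le1/2$. It has three phases. The products below run over the completed rounds $u$ of the current phase.

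**Concede.** If $\mu$ is a joint policy, play it in every round. Otherwise play in round $t$ a joint action whose count so far is furthest below $t$ times its probability under $\mu$. These deficits sum to zero after each round and never fall below $-1$, so they stay bounded.

**Deter.** This phase starts after a round of the first phase in which exactly one agent $i$ departs from the schedule. The others compute

$$M_{j,a}=\prod_u\bigl(1+\sigma G_{j,a}(\pi^u)\bigr),\qquad M_0(\eta)=\prod_u\bigl(1+\eta\,(V_i(\pi^u)-L_i)\bigr),$$

$$w_{j,a}=\frac{\sigma M_{j,a}}{\int_0^{1/2}\eta M_0(\eta)\,d\eta}.$$

They then play their parts of a minimizing $\pi_{-i}$ in (2). All ties are broken by a common rule.

**Fall back.** Once two different agents have departed from their prescriptions, agent $j$ restarts its products and plays $\pi_j(a)\propto M_{j,a}$ forever. An agent that has itself departed is also prescribed this rule.

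## Analysis of CoDe

The first theorem reduces our question to one about the one-shot game. Let $N=\sum_j|A_j|$.

**Theorem 1** *(a) CoDe is a learning equilibrium with ratio $\gamma\frac{1-\sigma}{1+\sigma}$, and a deviator gains $O(\sqrt T\log T)$ in $T$ rounds. If $\mu$ is a joint policy, self-play is constant and (1) holds with $C=2+(2/\sigma)\ln N$.*

*(b) Conversely, if a learning equilibrium has ratio $\gamma$, then a $\gamma$-sustainable distribution exists. If the equilibrium is convergent, its limit is one.*

**Proof:** (a) In a Deter round in which all agents other than $i$ comply, the potential

$$\Phi=\sum_{j\ne i}\sum_aM_{j,a}+\int_0^{1/2}M_0(\eta)\,d\eta$$

changes by $\bigl(H_i^w(\pi^t)-L_i\bigr)\int_0^{1/2}\eta M_0(\eta)\,d\eta$. This is non-positive whatever $i$ plays, so $\Phi\le N$ throughout. In a Fall back round, $\sum_aM_{j,a}$ is multiplied by $1+\sigma(\gamma-1)V_j(\pi^t)\le1$. Thus $M_{j,a}\le N$ in both phases.

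We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $G_{j,a}(\pi)^2\le\gamma V_j(a,\pi_{-j})+V_j(\pi)$. Taking logarithms and summing over either phase gives

$$(1-\sigma)\gamma\sum_tV_j(a,\pi^t_{-j})-(1+\sigma)\sum_tV_j(\pi^t)\le\frac{\ln N}{\sigma}.$$

In the Concede phase the total shortfall is bounded, and it is non-positive if $\mu$ is a joint policy. The at most two rounds that trigger a change of phase cost at most $1$ each. Adding these contributions proves (1).

Now suppose only $i$ deviates. Let $S$ be the sum of $V_i(\pi^t)-L_i$ over the Deter rounds up to time $T\ge16$. If $S\ge0$, then $M_0(\eta)\ge e^{S/\sqrt T-4}$ for $\eta\in[1/\sqrt T,2/\sqrt T]$. Hence $\Phi\le N$ gives $S\le\sqrt T\,(4+\ln(N\sqrt T))$. Over the same rounds, self-play pays $i$ at least $L_i$ per round, up to a bounded total error. This proves (a).

(b) Let $\mu$ be a limit point of the time averages of the joint action distributions in self-play. The second condition of Definition 4 follows from (1).

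Fix $i$ and $w$. Agent $i$ can compute $\pi^t_{-i}$ from the history and play a maximizer of $H_i^w(\cdot,\pi^t_{-i})$. Then $H_i^w(\pi^t)\ge\ell_i(w)$ in every round. By (1), each sum $\sum_tG_{j,a}(\pi^t)$ is at most $o(T)$, so $i$ earns at least $T\ell_i(w)-o(T)$. By the equilibrium property, so does self-play. Thus $\mathbb E_\mu R_i\ge\ell_i(w)$ for every $w$. ■

If CoDe is restarted at rounds $1,2,4,\dots$, self-play returns to the schedule after any finite history, and the equilibrium property holds after every history. Summing the bounds over the blocks shows that the price is an additive $O(\log T)$ in (1).

It remains to find sustainable distributions. By compactness, it suffices to fix arbitrary weights $w^1,\dots,w^n$ and satisfy Definition 4 with $\ell_i=\ell_i(w^i)$ in place of $L_i$. A limit of joint policies is again a joint policy.

The difficulty is that all agents must receive their threat levels at once, while some may have no payoff to spare. We will have $j$ concede to $i$ only when insistence by $i$ would nearly wipe out $j$'s payoff. In that case $j$ can be deterred by having $i$ insist a little more. This lowers our bound on $j$'s threat level by enough to pay for the concession.

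**Lemma 1** *Let the game have width at most $k$. Let $0<\rho<1/2$, $\tau=1-2\rho$ and $0<\lambda\le\tau k$. Put $\Lambda=e^{\lambda(1-\rho)/\rho}$ and $\varepsilon=\gamma\Lambda^3/\rho^2$. If*

$$\gamma\le\Bigl(1-\frac\lambda k\Bigr)\frac\tau k,\qquad\varepsilon\le1,\qquad\lambda\varepsilon\le\min\{\rho,\ 2\rho-e^{-\lambda}\}, \tag{3}$$

*then there is a $\gamma$-sustainable joint policy.*

**Proof:** Fix $w^1,\dots,w^n$. Write $w^i_{j,a}=W_{ij}\,d_{ij}(a)$, where $W_{ij}\ge0$ and $d_{ij}$ is a policy of agent $j$. Let $I_j$ be the set of agents other than $j$ on whose actions $R_j$ depends.

**Step 1: A fixed point.** The unknowns are two policies $s_j,r_j$ for each $j$, and numbers $c_{ij}\in[0,1]$ for $i\in I_j$. The number $c_{ij}$ measures how far $j$ concedes to $i$. Set $c_{ij}=0$ for $i\notin I_j$, and define

$$S_j=\sum_ic_{ij},\qquad c_j=\min\Bigl\{1,\frac{S_j}k\Bigr\},\qquad\theta_{ij}=\frac{\lambda c_{ij}}{\max\{k,S_j\}},\qquad z_j(a)=\frac\tau k\max_{i\neq j}c_{ij}d_{ij}(a).$$

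Then $\theta_{ij}\le\lambda/k$ and $\sum_i\theta_{ij}=\lambda c_j$. The total mass $|z_j|$ is at most $\tau S_j/k$. It is also at most $\tau$, because $|A_j|\le k$ or $S_j\le|I_j|\le k$. Hence $|z_j|\le\tau c_j$.

Define a joint policy $x$, and for each $j$ a joint policy $y^j$, by

$$x_j=z_j+(1-|z_j|)\frac{s_j+r_j}2,\qquad y^j_j=s_j,\qquad y^j_i=(1-\theta_{ij})x_i+\theta_{ij}s_i\quad(i\ne j).$$

Here $x$ is the candidate for self-play, and $y^j$ will be used to bound $\ell_j$. Put

$$g_{ij}=\gamma V_j(d_{ij},y^i_{-j})-V_j(y^i),$$

so that $H_i^{w^i}(y^i)=V_i(y^i)+\sum_{j\ne i}W_{ij}g_{ij}$. We require that

- $s_j$ maximizes $H_j^{w^j}(\cdot,y^j_{-j})$,
- $r_j$ maximizes $V_j(\cdot,x_{-j})$, and
- $c_{ij}$ maximizes $c\mapsto c\,g_{ij}$ on $[0,1]$, for $i\in I_j$.

Each requirement maximizes an affine function over a simplex or an interval, with coefficients that are continuous in the unknowns. Kakutani's fixed point theorem therefore gives a simultaneous solution. Fix one.

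Write $B_j=B_j(x)$ and $U_j=V_j(s_j,x_{-j})$, so that $0\le U_j\le B_j$. Non-negativity of payoffs gives

$$V_j(x)\ \ge\ (1-\tau c_j)\frac{U_j+B_j}2\ \ge\ \rho B_j\ \ge\ \gamma B_j. \tag{4}$$

The last inequality follows from $\varepsilon\le1$. It remains to prove that $V_j(x)\ge\ell_j$.

**Step 2: Comparing $x$ with $y^j$.** Since $x_i\ge\rho s_i$, we have $y_i^j\le(1+\theta_{ij}(1-\rho)/\rho)\,x_i$. Also $1-\theta_{ij}\ge1-\tau=2\rho$, so

$$1-\theta_{ij}\ge e^{-\theta_{ij}/(1-\theta_{ij})}\ge e^{-\theta_{ij}(1-\rho)/\rho}.$$

As $\sum_i\theta_{ij}\le\lambda$, we obtain:

$(\ast)$ Replacing $x_i$ by $y_i^j$, for any set of agents $i\ne j$, changes any expected payoff by a factor between $1/\Lambda$ and $\Lambda$.

**Step 3: Bounding $\ell_i$.** We claim that $g_{ij}\le0$ for all $i\ne j$.

Suppose $i\in I_j$ and $g_{ij}>0$. Then $c_{ij}=1$, so $y^i_j\ge(1-\lambda/k)(\tau/k)\,d_{ij}\ge\gamma d_{ij}$. This gives $g_{ij}\le0$, a contradiction.

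If $i\notin I_j$, then $V_j$ does not depend on the policy of $i$. By $(\ast)$, (4) and $\gamma\Lambda^2\le\rho$,

$$V_j(y^i)\ge\rho B_j/\Lambda\ge\gamma\Lambda B_j\ge\gamma V_j(d_{ij},y^i_{-j}).$$

This proves the claim. By the choice of $s_i$, it follows that for every $i$

$$\ell_i\le H_i^{w^i}(y^i)\le V_i(y^i). \tag{5}$$

**Step 4: Paying for the concessions.** Suppose $c_{ij}>0$. Then $g_{ij}\ge0$. Write $x_{-ij}$ for the policies in $x$ of the agents other than $i$ and $j$. Using $(\ast)$, $x_j\ge\rho s_j$ and $s_i\le x_i/\rho$, we get

$$\frac\rho\Lambda V_j(s_i,s_j,x_{-ij})\ \le\ V_j(y^i)\ \le\ \gamma V_j(d_{ij},y^i_{-j})\ \le\ \frac{\gamma\Lambda}\rho B_j.$$

One more application of $(\ast)$ gives

$$V_j(s_i,y^j_{-i})\le\varepsilon B_j\qquad\text{whenever }c_{ij}>0. \tag{6}$$

Under $y^j$, each $i\ne j$ independently switches from $x_i$ to $s_i$ with probability $\theta_{ij}$. The probability that nobody switches is at most $e^{-\lambda c_j}$, and in that event $j$ expects $U_j$. Since payoffs are non-negative, a union bound over the agents who switch, together with (6), gives

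$$V_j(y^j)\le e^{-\lambda c_j}U_j+\lambda c_j\varepsilon B_j.$$

By (4) and (5), it now suffices to show that

$$e^{-\lambda c}U+\lambda c\,\varepsilon B\le(1-\tau c)\frac{U+B}2\qquad\text{for }0\le c\le1,\ 0\le U\le B.$$

The left side is convex in $c$ and the right side is affine, so we need only check $c=0$ and $c=1$. At $c=0$ the inequality says $U\le B$. At $c=1$ it says $e^{-\lambda}U+\lambda\varepsilon B\le\rho(U+B)$. This is linear in $U$, and it holds at $U=0$ and $U=B$ by the last condition in (3). ■

The lemma yields our main existence result.

**Theorem 2** *For each $k\ge2$ there is a number $\gamma_k\ge1/(36k)$, with $k\gamma_k\to1$ as $k\to\infty$, such that every game of width at most $k$ has a convergent learning equilibrium with any prescribed ratio below $\gamma_k$.*

**Proof:** Let $\gamma_k$ be the supremum of the $\gamma$ that satisfy Lemma 1 for some $\rho$ and $\lambda$. Then $\gamma_k\le1/k$, and Theorem 1(a) with small $\sigma$ gives the equilibria.

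Take $\rho=5/12$, $\lambda=1/3$ and $\gamma=1/(36k)$. Then $\Lambda^3/\rho^2=5.76\,e^{7/5}<24$, so $\varepsilon<1/3$. Since $1/9<5/6-e^{-1/3}$, the conditions of the lemma hold for all $k\ge2$.

Next fix any $\rho<1/2$, and take $\lambda=\ln(1/\rho)$ and $\gamma=(1-\lambda/k)\tau/k$. As $k\to\infty$, $\Lambda$ stays fixed and $\varepsilon\to0$, so the conditions hold for large $k$. Thus $\liminf k\gamma_k\ge1-2\rho$, and $\rho$ is arbitrary. ■

In particular, a positive ratio is attainable uniformly over all games with a bounded number of actions or a bounded number of influences per agent. The next theorem shows that the leading constant in Theorem 2 cannot be improved.

**Theorem 3** *For every $k\ge2$ and $\alpha>k^{-k/(k-1)}$, some game with $k$ agents and $k$ actions each has no convergent learning equilibrium with ratio $\alpha$.*

**Proof:** Number the agents cyclically by $\mathbb Z_k$. An action is to name an agent. Let $E_{i,r}$ be the event that agents $i,i+1,\dots,i+r$ all name $i$. Fix $0<\delta<1$. Agent $j$ receives

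- $1$ on $E_{j,k-1}$, that is, if everybody names $j$,
- $\delta^{k-r}$ on $E_{j-r,r}$, for $1\le r\le k-1$, and
- $0$ otherwise.

These events are disjoint, because they require different actions of $j$.

Let agent $i$ name itself forever. Write $p_r^t$ for the probability of $E_{i,r}$ in round $t$, so that $p_0^t=1$. Consider $j=i+r$ with $1\le r\le k-1$. The events $E_{j,k-1}$ and $E_{j-r',r'}$ with $r'>r$ cannot occur, since they need $i$ to name someone else. The events with $r'<r$ pay at most $\delta^{k-r+1}$. Hence

$$V_j(\pi^t)\le\delta^{k-r}(p^t_r+\delta),\qquad V_j(i,\pi^t_{-j})=\delta^{k-r}p^t_{r-1}.$$

By (1), the time averages satisfy $\bar p_r\ge\alpha\bar p_{r-1}-\delta-o(1)$. The average payoff of $i$ is therefore

$$\bar p_{k-1}\ge\alpha^{k-1}-(k-1)\delta-o(1). \tag{7}$$

Suppose self-play converges to $x$. The inequality of arithmetic and geometric means gives $\prod_ix_j(i)\le k^{-k}$ for each $j$. So some $i$ has $\prod_jx_j(i)\le k^{-k}$, and hence $V_i(x)\le k^{-k}+\delta$. If $k\delta<\alpha^{k-1}-k^{-k}$, this agent gains a positive amount per round by deviating. ■

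Since $k^{-k/(k-1)}=(1-o(1))/k$, the optimal ratio for convergent learning equilibria is asymptotic to $1/k$. This holds for games of width $k$, for $k$-agent games, and for $k$-action games. With $k$ actions, uniformly random play already has ratio $1/k$, although it is generally not in equilibrium. Asymptotically, that guarantee can be made self-enforcing and convergent, and no better one can.

For two agents we can find the thresholds exactly.

**Theorem 4** *Every two-agent game has a convergent learning equilibrium with any ratio below $1/4$, and a learning equilibrium with any ratio below $1/2$. Neither constant can be increased.*

**Proof:** Theorem 3 shows that $1/4$ cannot be increased. In the same game with $k=2$, the two payoffs sum to at most $1+\delta$, while by (7) each agent can secure $\alpha-\delta$. So $1/2$ cannot be increased either.

For existence, let $\gamma\in\{1/4,1/2\}$ and fix $w^1,w^2$. Call a policy *adequate* against an opposing policy if it earns at least $\gamma$ times the best response payoff. The function $H_1^{w^1}$ is affine in each policy. By the minimax theorem, some $s_1$ has $H_1^{w^1}(s_1,y)\ge\ell_1$ for all $y$. Therefore

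$$V_1(s_1,y)\ge\ell_1\quad\text{whenever $y$ is adequate against }s_1. \tag{8}$$

Choose $s_2$ symmetrically. Let $b_1$ be a best response to $s_2$, and $b_2$ a best response to $s_1$. Put

$$P_1=V_1(s_1,b_2),\qquad Q_1=V_1(b_1,s_2),\qquad q_1=\min_yV_1(s_1,y),$$

and define $P_2,Q_2,q_2$ symmetrically. Any policy that mixes in $b_2$ with weight $\gamma$ is adequate against $s_1$. Hence $\ell_i\le\gamma P_i+(1-\gamma)q_i$ for both agents.

**Case 1:** Each of $s_1,s_2$ is adequate against the other. Then $(s_1,s_2)$ meets the requirements, by (8).

**Case 2:** Exactly one is adequate, say $s_1$. Then $\ell_2\le V_2(s_1,s_2)<\gamma Q_2$. By Kakutani's theorem, choose $x=(s_1+r_1)/2$ and $y=(b_2+r_2)/2$ such that $r_1$ is a best response to $y$ and $r_2$ is a best response to $x$. Then $x$ and $y$ are adequate against each other, and $y$ is adequate against $s_1$. Moreover

$$V_1(x,y)\ge V_1(s_1,y)\ge\ell_1,\qquad V_2(x,y)\ge V_2(x,b_2)\ge Q_2/2\ge\ell_2.$$

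**Case 3:** Neither is adequate. Then $q_i\le\gamma Q_i$ for both agents.

First let $\gamma=1/4$. Put $m_i=(s_i+b_i)/2$, and define the compact convex sets

$$X=\{x:V_2(x,m_2)\ge\ell_2\},\qquad Y=\{y:V_1(m_1,y)\ge\ell_1\}.$$

For every policy $r$ of agent 1, the policy $x(r)=b_1/2+s_1/4+r/4$ lies in $X$, because

$$V_2(x(r),m_2)\ge\frac{P_2}4+\frac{q_2+Q_2}8+\frac{q_2}8\ge\frac{P_2}4+\frac{3q_2}4\ge\ell_2.$$

Given $y\in Y$, consider the set of $x\in X$ that are adequate against $y$ and satisfy $V_1(x,y)\ge\ell_1$. If $m_1=x(s_1)$ is adequate against $y$, it belongs to this set. Otherwise, for a best response $r$ to $y$, the policy $x(r)$ is adequate and earns more than $m_1$, so it belongs to the set.

The set is thus non-empty. It is convex and has a closed graph as a function of $y$. The same holds with the agents exchanged, and Kakutani's theorem on $X\times Y$ gives the required joint policy.

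Now let $\gamma=1/2$, and suppose no distribution meets the requirements. These are finitely many linear inequalities, so by the minimax theorem some non-negative combination of them fails at every joint action. Collecting terms, there are $\omega_i\ge0$, $c_i\in[0,1/2]$ and policies $d_i$ such that

$$F(\pi)=\sum_{i=1}^2\omega_i\bigl[V_i(\pi)-c_iV_i(d_i,\pi_{-i})\bigr]$$

satisfies

$$\max F<\sum_i\omega_i(1-2c_i)\ell_i\le\sum_i\omega_i(\tfrac12-c_i)(P_i+q_i). \tag{9}$$

Evaluate $F$ at $\pi_1=c_1d_1+(1-c_1)s_1$ and $\pi_2=c_2d_2+(1-c_2)b_2$. Its value there is $\omega_1(1-c_1)V_1(s_1,\pi_2)+\omega_2(1-c_2)V_2(\pi_1,b_2)$. Since $Q_2\ge2q_2$, we obtain

$$\frac{\max F}{(1-c_1)(1-c_2)}\ \ge\ \omega_1\Bigl(P_1+\frac{c_2\,q_1}{1-c_2}\Bigr)+2\omega_2q_2.$$

Multiply this by $\frac12-c_1$, multiply its symmetric counterpart by $\frac12-c_2$, and add. The left side is at most $\max F$, because $\max F\ge0$ and $1-c_1-c_2\le(1-c_1)(1-c_2)$. On the right, $\omega_1P_1$ has coefficient $\frac12-c_1$, and $\omega_1q_1$ has coefficient

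$$(\tfrac12-c_1)\frac{c_2}{1-c_2}+1-2c_2=(\tfrac12-c_1)+(1-2c_2)\Bigl(1-\frac{\frac12-c_1}{1-c_2}\Bigr)\ge\tfrac12-c_1.$$

The same holds for agent 2, which contradicts (9). Theorem 1(a) completes the proof. ■

For two agents, then, giving up convergence doubles the ratio. It helps in the game of Theorem 3 as well, where the agents can take turns being named. One might therefore hope for a constant ratio in all games once convergence is dropped. Our last theorem rules this out.

**Theorem 5** *There is a constant $K$ such that, for all large $n$, some $n$-agent game has no learning equilibrium, convergent or not, with ratio $K\log n/\sqrt n$.*

**Proof:** By Bertrand's postulate, choose an odd prime $q\in[\sqrt n/4,\sqrt n/2]$. The projective plane of order $q$ has $m=q^2+q+1$ points and $m$ lines. Each line has $q+1$ points, each point lies on $q+1$ lines, and two lines share exactly one point. We use one agent for each point and one for each line. The remaining $n-2m$ agents always receive zero and affect nobody. Put

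$$h=\frac{q+1}2,\qquad b=\frac m{\log_2(2m)},\qquad\alpha=\frac{16\log_2(2m)}{h-1}=O\Bigl(\frac{\log n}{\sqrt n}\Bigr).$$

We describe a game with payoffs in $[0,2m]$, which can be rescaled, and show that ratio $\alpha$ is impossible.

**The game.** A line names one of its points. A point $v$ either *moves* or *stays*. If it stays, it also *flags* any set of lines through $v$ and *claims* a set $K_v$ of $h$ other points. A line receives $1$ if the point it names stays and flags it while all its other points move. Otherwise it receives $0$.

Let $D$ be the set of points that move. Point $j$ receives the number of lines that name it, plus a bonus $b\varphi_j$. If no claim contains at most one member of $D$, then $\varphi_j=0$. Otherwise, draw a staying point $v$ with probability $2^{-|K_v\cap D|}/Z$, where $Z\ge1/2$ is the normalizing constant, and let $\varphi_j=\Pr(j\in K_v\cap D)$.

We need two facts. First, $\sum_j\varphi_j=\mathbb E|K_v\cap D|$ equals the entropy of $v$ in bits minus $\log_2Z$. This is at most $\log_2(2m)$, so

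$$\text{the payoffs of the points always sum to at most }2m. \tag{10}$$

Second, take a joint action $a$ in which point $i$ stays and $K_i\cap D=\emptyset$. Let another point $j$ switch to moving. The claim of $i$ then contains at most one mover, so bonuses are paid. The switch does not increase $Z$, and it at worst halves the weight of each claim containing $j$. Hence $j$ obtains $\varphi_j\ge\frac12\Pr(j\in K_v)$, where the probability refers to the draw under $a$. Every claim has at least $h-1$ members other than $i$. Summing over the points $j\ne i$ gives

$$\sum_{j\ne i}R_j(\text{move},a_{-j})\ge b(h-1)/2. \tag{11}$$

**The deviation.** Suppose all algorithms have ratio $\alpha$. Fix a point $i$, and let it deviate as follows. In each round it computes the others' policies from the history. Call a line through $i$ *cold* if it names $i$ with probability less than $\alpha/2$. Call it *blocked* if one of its other points moves with probability less than $1/(2h)$.

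Point $i$ always stays and flags exactly the cold lines. If at least $h$ lines are blocked, it claims one such blocking point from each of $h$ of them. These points are distinct. Otherwise it makes an arbitrary claim.

Since $i$ stays, a line through $i$ can be paid only for naming $i$, and only when it is cold. Let $p$ be the probability that its other points all move. In a cold round the line earns at most $\alpha p/2$, whereas naming $i$ would earn $p$. If the line is not blocked, then $p\ge(2h)^{-q}$. By (1), it is therefore both cold and unblocked in only $o(T)$ of the first $T$ rounds.

Let $T'$ count the rounds with at least $h$ blocked lines. In each such round, the claim of $i$ contains no mover with probability at least $1/2$. Sum (1) over the points $j\ne i$, taking "move" as the comparison action. With (10) and (11) this gives

$$2mT\ge\alpha T'\,b(h-1)/4-o(T)=4mT'-o(T).$$

So $T'\le T/2+o(T)$. In at least $T/2-o(T)$ rounds, then, at least $h$ of the $2h$ lines through $i$ are not cold. In each of these rounds $i$ earns at least $h\alpha/2$. Its average payoff is at least $h\alpha/4-o(1)$, and $h\alpha/4>4$.

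Every point has such a deviation, so in a learning equilibrium every point would have to earn more than $4$ per round in the long run. This contradicts (10). ■

## Summary

We asked how strong a worst-case performance bound can be when it must also be in each owner's interest to adopt the algorithm that provides it. For repeated games with known non-negative payoffs, observed policies and deterministic algorithms, we established the following. (i) If self-play must converge, the optimal ratio for games of width $k$ is $(1-o(1))/k$, whatever the number of agents. CoDe approaches it with a constant additive loss at all times. (ii) For two agents the threshold is exactly $1/4$ with convergence and exactly $1/2$ without. (iii) No positive ratio can be promised for all games, even without convergence.

Two quantities remain undetermined: the exact convergent threshold for each fixed number of agents above two, and the order of the threshold without convergence. For $n$ agents we have placed the latter between $(1-o(1))/n$ and $O(\log n/\sqrt n)$.
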